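# Smooth residual bootstrap for residual processes of convex least squares and other stable estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the empirical process of centered residuals in a regression model whose errors are i.i.d., independent of the design, and have a Lipschitz density and a moment of order greater than two. The regression estimator may be nonlinear, but each fitted value must be nondecreasing in its own response. Suppose that the total squared risk and a quantity of degrees-of-freedom type are $o_p(\sqrt n)$ in both the original and the bootstrap model. We show that the process and its residual bootstrap version then have the same Gaussian limit, for any vanishing amount of smoothing, including none. Under a mild tail condition on the error density, this covers least squares over every uniformly bounded, separable, convex Donsker class that contains the regression function. Among bounded, separable, convex classes that are symmetric, we determine exactly those for which this limit theorem holds.

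AMS Classification: 62G09, 62G08, 62G30

Keywords and Phrases: degrees of freedom, Donsker class, error distribution, least squares, resampling

## 1 Introduction

Many procedures for checking a regression model are built on the empirical distribution function of the residuals. For kernel estimators of the regression function, its Gaussian limit was found by Akritas and Van Keilegom (2001). Müller, Schick and Wefelmeyer (2009) and Neumeyer and Van Keilegom (2010) treated local polynomial estimators with several covariates. Linear models of growing dimension were studied by Mammen (1996) and, for the adaptive lasso, by Chatterjee, Gupta and Lahiri (2015).

The limit involves the error density, so critical values are usually obtained by resampling. Koul and Lahiri (1994) justified a smooth residual bootstrap in linear models. Our starting point is Theorem 3.2 of Neumeyer (2006), which does so for the univariate Nadaraya–Watson estimator. That theorem needs $nh_n^{3+\alpha}\to\infty$ and $nh_n^4\to0$ for the regression bandwidth, more than five error moments, and lower bounds on the amount of smoothing. Neumeyer and Van Keilegom (2019) showed that the smoothing can be omitted for this estimator and for linear least squares. Bissantz, Chown and Dette (2016) studied a smooth residual bootstrap in indirect regression.

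These nonparametric results concern estimators that are linear in the responses. The usual proof places the estimation error in a class of smooth functions $g$ and shows that the indicators $1\{\varepsilon\le y+g(X)\}$ form a Donsker class. A bracket of width $\eta^2$ for $g$ gives only a bracket of $L_2$-width $\eta$ for the indicator. For a Hölder ball of order $\alpha$ in dimension $\nu$ this argument therefore needs $\alpha>\nu$, although the ball itself is Donsker for $\alpha>\nu/2$.

We prove the bootstrap theorem for nonlinear estimators, without an entropy condition on the indicators. Throughout, the errors are i.i.d. and independent of the design, with a Lipschitz density and a moment of order greater than two. Residuals are centered unless stated otherwise.

- Theorem 3.1 covers estimators whose fitted values are nondecreasing in their own responses. It requires a bound $o_p(\sqrt n)$ on the risk and on the sensitivity of the fit to single responses, in the original and in the bootstrap model. The design space is arbitrary, and the smoothing parameter need only tend to zero.
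- Theorem 4.1 verifies these conditions, under a mild tail condition, for least squares over any bounded, separable, convex Donsker class containing the regression function. A convex penalty of order $o(\sqrt n)$ is allowed. Only asymptotic equicontinuity at $L_2$-radius $n^{-1/4}$ is used.
- Theorem 4.3 shows that this equicontinuity is also necessary, for unpenalized least squares over a symmetric class. For Hölder balls and uniform design, the limit theorem holds exactly when $\alpha>\nu/2$.
- Corollary 4.5 shows that Neumeyer's theorem is a special case.

We do not treat heteroscedastic models.

The proof starts from a variance inequality based on the "double centering" used in stability theory; see Chen, Syrgkanis and Austern (2022). Their stability condition would require an indicator to change with probability $o(1/n)$ when one observation is replaced, which fails even for the sample mean. We instead expand the indicator in martingale differences over dyadic cells of the error axis. At each scale we compare the fit with its conditional mean given the cells of all the errors. This resembles the paraproduct decomposition of Gubinelli, Imkeller and Perkowski (2016). The resulting variance bounds can be summed over scales without a logarithmic loss, which allows arbitrary convex Donsker classes.

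Section 2 treats the original residual process and section 3 its bootstrap version. Section 4 applies the results to particular estimators. Auxiliary results, including the central expansion, are in section 5, and the main results are proved in section 6.

## 2 The residual-based empirical process

Consider the model

$$Y_i=m(X_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{2.1}$$

under the following assumptions.

- **A.1** The $X_i$ are i.i.d. with law $P$ on an arbitrary measurable space, and $m$ is measurable. The errors are i.i.d. with distribution function $F$ and are independent of the design.
- **A.2** The errors are centered, with variance $\sigma^2$, and $E|\varepsilon_1|^r<\infty$ for some $r\in(2,4]$. They have a Lipschitz density $f$. For some $L<\infty$ and $\gamma\in[\frac12,1-\frac1r)$,
$$f\le L\min(F,1-F)^\gamma.\tag{2.2}$$

Every Lipschitz density satisfies (2.2) with $\gamma=1/2$, because the mass on either side of $y$ is at least a multiple of $f(y)^2$. If $f'$ is Lipschitz, then so is $\sqrt f$, and the same reasoning gives the exponent $2/3$. The Laplace density satisfies (2.2) with exponent one. The exponent can always be lowered, so the upper limit on $\gamma$ is no restriction. We fix a number $p>1/\gamma$, and we use the same symbol for a law and its distribution function.

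Write $\mathbf m=(m(X_i))_{i\le n}$. An estimator is a map $S_n:\mathbb R^n\to\mathbb R^n$, depending on the design and jointly measurable, that gives the fitted values $\hat{\mathbf m}=S_n(Y_1,\dots,Y_n)$. We call it *monotone* if, for each $i$, its $i$th coordinate is nondecreasing in the $i$th argument. Let $\|\cdot\|$ be the Euclidean norm, and let $x^{j,t}$ be the vector $x$ with its $j$th coordinate replaced by $t$.

**Definition 2.1** *Fix the design, a vector $\mu\in\mathbb R^n$ and a law $Q$. Let $\xi$ have i.i.d. coordinates with law $Q$, and put $\delta(x)=S_n(\mu+x)-\mu$. We say that $S_n$ has complexity at most $d$ at $(\mu,Q)$ if there is a nondecreasing $\Phi:\mathbb R\to\mathbb R$ such that, for all $s<t$,*

$$\sum_jE\big[\delta_j(\xi^{j,t})-\delta_j(\xi^{j,s})\big]\le\Phi(t)-\Phi(s),\tag{2.3}$$

$$\sum_jE\big\|\delta(\xi^{j,t})-\delta(\xi^{j,s})\big\|^2\le(t-s)\big(\Phi(t)-\Phi(s)\big),\tag{2.4}$$

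*and*

$$E\|\delta(\xi)\|^2+\big(E|\Phi(\xi_1)-\Phi(\xi_2)|^p\big)^{1/p}\le d.\tag{2.5}$$

The slope of $\Phi$ plays the part of the generalized degrees of freedom of Ye (1998). For a linear estimator with matrix $W$ one can take $\Phi(t)=t\max(\operatorname{tr}W,\operatorname{tr}W^TW)$.

- **A.3** $S_n$ is monotone and has complexity at most $d_n$ at $(\mathbf m,F)$, where $d_n=o_p(\sqrt n)$ is a function of the design.

Define the residuals, the centered residuals and the empirical distribution function of the latter by

$$\hat\varepsilon_i=Y_i-\hat{\mathbf m}_i,\qquad\tilde\varepsilon_i=\hat\varepsilon_i-\frac1n\sum_j\hat\varepsilon_j,\qquad\hat F_n(y)=\frac1n\sum_i1\{\tilde\varepsilon_i\le y\}.$$

**Theorem 2.2** *Under A.1–3 the process $R_n=\sqrt n(\hat F_n-F)$ satisfies*

$$\sup_{y\in\mathbb R}\Big|R_n(y)-\frac1{\sqrt n}\sum_i\big(1\{\varepsilon_i\le y\}-F(y)+f(y)\varepsilon_i\big)\Big|=o_p(1).\tag{2.6}$$

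*Hence it converges weakly in $\ell^\infty(\mathbb R)$ to a centered Gaussian process $G$ with covariance*

$$F(y\wedge z)-F(y)F(z)+\sigma^2f(y)f(z)+f(y)U(z)+f(z)U(y),$$

*where $U(y)=E[\varepsilon_11\{\varepsilon_1\le y\}]$. If $\sum_i\hat\varepsilon_i=o_p(\sqrt n)$, the same holds for the uncentered residuals.*

## 3 Smooth residual bootstrap

Let $\mathcal Y_n$ denote the sample. Draw $\tilde\varepsilon_1^*,\dots,\tilde\varepsilon_n^*$ independently from $\hat F_n$ and put

$$\varepsilon_i^*=\tilde\varepsilon_i^*+a_nZ_i,\qquad Y_i^*=\hat{\mathbf m}_i+\varepsilon_i^*.$$

Let $\tilde F_n$ be the distribution function of $\varepsilon_1^*$ given $\mathcal Y_n$. Applying $S_n$ to the $Y_i^*$ gives residuals $\hat\varepsilon_i^*$. Let $\hat F_n^*$ be their empirical distribution function after centering, and set

$$R_n^*=\sqrt n(\hat F_n^*-\tilde F_n).$$

We need two more assumptions.

- **A.4** The $Z_i$ are i.i.d., centered, and independent of the sample and of the draws, with $E|Z_1|^r<\infty$. The parameter $a_n\ge0$ may depend on $\mathcal Y_n$, and $a_n=o_p(1)$.
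- **A.5** $S_n$ has complexity at most $d_n^*$ at $(\hat{\mathbf m},\tilde F_n)$, where $d_n^*=o_p(\sqrt n)$ is a function of $\mathcal Y_n$.

The $Z_i$ need not have a density, and $a_n=0$ is allowed. In section 4, both A.3 and A.5 are derived from explicit conditions.

**Theorem 3.1** *Assume A.1–5. Then, conditional on $\mathcal Y_n$, the process $R_n^*$ converges weakly in $\ell^\infty(\mathbb R)$ to the process $G$ of Theorem 2.2, in probability. If $\sum_i\hat\varepsilon_i^*=o_p(\sqrt n)$, the same holds for the uncentered bootstrap residuals.*

Here convergence in probability refers to the bounded Lipschitz distance between the conditional law and the law of $G$. The continuous mapping theorem and Pólya's theorem give the usual consequence.

**Corollary 3.2** *Assume A.1–5. Let $\Lambda$ be a continuous functional such that $\Lambda(R_n)$ and $\Lambda(R_n^*)$ are measurable and $\Lambda(G)$ has a continuous distribution function. For $\tau\in(0,1)$ let $c_{n,\tau}^*$ be the conditional $\tau$-quantile of $\Lambda(R_n^*)$. Then $\Pr(\Lambda(R_n)\le c_{n,\tau}^*)\to\tau$.*

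## 4 Application to regression estimators

### 4.1 Least squares over convex classes

- **A.6** The function $m$ belongs to a convex class $\mathcal M$ of measurable functions bounded in absolute value by a constant $C_0$. The class is separable, in the sense that every member is a pointwise limit of a sequence from one countable subclass.

Let $\Theta_n$ be the closure of $\{(g(X_i))_{i\le n}:g\in\mathcal M\}$ in $\mathbb R^n$, and define

$$S_n(z)=\operatorname*{argmin}_{\theta\in\Theta_n}\Big\{\tfrac12\|z-\theta\|^2+\operatorname{pen}_n(\theta)\Big\}.\tag{4.1}$$

The penalty is convex and lower semicontinuous. It may depend measurably on the design, and it may be zero. With independent random signs $\rho_i$, put

$$\mathcal M_n=\{g\in\mathcal M-\mathcal M:Pg^2\le n^{-1/2}\},\qquad\omega_n=E\sup_{g\in\mathcal M_n}\Big|\sum_{i=1}^n\rho_ig(X_i)\Big|.$$

Our condition on the class is

$$\omega_n=o(\sqrt n).\tag{4.2}$$

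Every $P$-Donsker class as in A.6 satisfies (4.2), because its symmetrized empirical process is asymptotically equicontinuous in mean [van der Vaart and Wellner (1996), section 2.3]. The radius $n^{-1/4}$ also appears in the characterization of bounded Donsker classes by Giné and Zinn (1984).

**Theorem 4.1** *Assume A.1, A.2 with $\gamma>1/2$, A.4, A.6 and (4.2). Let $0\le\operatorname{pen}_n\le\kappa_n$ on $\Theta_n$ for constants $\kappa_n=o(\sqrt n)$. Then the estimator (4.1) satisfies A.3 and A.5 for every $p\in(1/\gamma,2)$. In particular, $R_n$ converges weakly to $G$, and so does $R_n^*$ conditionally, in probability.*

The following Donsker classes are examples:

- uniformly bounded monotone functions, and balls of functions of bounded variation, on an interval;
- Hölder balls of order $\alpha>\nu/2$ on $[0,1]^\nu$;
- balls in any separable reproducing kernel Hilbert space with a bounded measurable kernel;
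- networks with one hidden layer of arbitrary width, a bounded continuous monotone activation and $\ell_1$-bounded output weights, in any fixed input dimension.

If a norm is used as penalty, the radius of the class need not be known.

**Corollary 4.2** *Assume A.1, A.2 with $\gamma>1/2$, A.4 and (4.2). Let $\mathcal M=-\mathcal M$ be as in A.6, except that only $m\in t_0\mathcal M$ for some $t_0>0$ is required. Put $J_n(\theta)=\inf\{t>0:\theta\in t\Theta_n\}$, and let $S_n(z)$ minimize $\frac12\|z-\theta\|^2+\kappa_nJ_n(\theta)$ over $\mathbb R^n$. There is a sequence $\kappa_n^0=o(\sqrt n)$, not depending on $m$, such that both convergence statements of Theorem 4.1 hold whenever $\kappa_n^0\le\kappa_n=o(\sqrt n)$.*

### 4.2 Necessity of the condition on the class

**Theorem 4.3** *Assume A.1, A.2, A.4 and A.6 with $\mathcal M=-\mathcal M$ and $m=0$, and use (4.1) without penalty. Let $\varepsilon_1$ and $Z_1$ be bounded, with $E|\varepsilon_1|>2C_0+1$. If $R_n$ converges weakly to $G$, or if $R_n^*$ does so conditionally in probability, then (4.2) holds.*

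A sufficiently spread out smooth density with compact support meets these requirements with some $\gamma>1/2$. For unpenalized least squares over a symmetric class as in A.6, the following three statements are therefore equivalent:

1. Condition (4.2) holds.
2. $R_n$ converges to $G$ for all $m\in\mathcal M$ and all error laws satisfying A.2 with $\gamma>1/2$.
3. $R_n^*$ converges conditionally to $G$, in probability, for all such $m$ and error laws and all smoothing schemes satisfying A.4.

**Remark 4.4** For a Hölder ball of order $\alpha$ on $[0,1]^\nu$ and uniform design, (4.2) holds if and only if $\alpha>\nu/2$. Indeed, let $\alpha\le\nu/2$ and divide the cube into about $\sqrt n$ equal cubes. On each, place a smooth bump whose height is a small multiple of $n^{-1/4}$. Every signed sum of these bumps lies in $\mathcal M_n$. Each cube contains about $\sqrt n$ design points and so contributes at least a positive constant to $\omega_n$.

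Theorem 4.3 concerns convergence to $G$. It does not exclude that, when (4.2) fails, the laws of $R_n$ and $R_n^*$ are close to each other in particular models.

### 4.3 Kernel estimators

**Corollary 4.5** *Assume A.1, A.2 with $\gamma=1/2$, and A.4. Let the design have a positive Lipschitz density on $[0,1]$, and let $m$ be Lipschitz. Let $S_n$ be the Nadaraya–Watson estimator, whose kernel $K$ is a symmetric Lipschitz density supported in $[-1,1]$. If $nh_n^2\to\infty$ and $nh_n^4\to0$, the conclusions of Theorems 2.2 and 3.1 hold for centered and for uncentered residuals.*

This contains Theorem 3.2 of Neumeyer (2006), where boundedness of $m'$ is used implicitly. Her bandwidth conditions A.8 reduce to $a_n\to0$, and her moment condition A.10 reduces to any moment of order above two.

## 5 Auxiliary results

We write $a\lesssim b$ if $a\le Cb$ for all large $n$, where $C$ depends only on the constants in the assumptions. The operator $E_j$ integrates out the $j$th of several independent variables. The Efron–Stein inequality states that

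$$\operatorname{Var}V\le\tfrac12\sum_jE(V-V^{[j]})^2=\sum_jE(V-V^{[j]})_+^2,$$

where $V^{[j]}$ is computed with the $j$th variable replaced by an independent copy. For this inequality, Bernstein's inequality, symmetrization and contraction, see Boucheron, Lugosi and Massart (2013).

### 5.1 A variance inequality

The following is a form of the known double centering argument; compare the proof of Lemma 2 in Chen et al. (2022).

**Lemma 5.1** *Let $g_1,\dots,g_n$ be square integrable functions of $n$ independent variables, with $E_ig_i=0$. Then*

$$E\Big(\sum_ig_i\Big)^2\le\sum_iEg_i^2+\frac12\sum_{i\ne j}E\big(g_i-g_i^{[j]}\big)^2.$$

**Proof.** The operators $\Pi_j=\mathrm{Id}-E_j$ are commuting orthogonal projections, and $\Pi_ig_i=g_i$. For $i\ne j$ this gives

$$E[g_ig_j]=E[(\Pi_jg_i)(\Pi_ig_j)]\le\tfrac12E(\Pi_jg_i)^2+\tfrac12E(\Pi_ig_j)^2.$$

Finally, $E(\Pi_jg_i)^2=\frac12E(g_i-g_i^{[j]})^2$. □

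### 5.2 An expansion for triangular arrays

The next proposition serves for both the original and the bootstrap sample. The error law $Q$ may be discrete, provided it is close to a smooth law $F$. In this subsection $Q,F,\delta,\Phi,c,d$ are deterministic and depend on $n$. The constants $r,\gamma,p,L$ are fixed and lie in the ranges given in section 2.

**Proposition 5.2** *Let $\xi_1,\dots,\xi_n$ be i.i.d. with centered law $Q$. Let $\delta:\mathbb R^n\to\mathbb R^n$ be measurable and monotone, and write $\delta_i=\delta_i(\xi)$. Let $F$ have density $f$, and put $\pi=\min(F,1-F)$. Assume the following.*

*(a) $f$ is $L$-Lipschitz, $f\le L\pi^\gamma$, and the $r$th absolute moments of $F$ and $Q$ are at most $L$.*

*(b) $|Q(J)-F(J)|\le n^{-1/4}F(J)+c$ for all intervals $J$, where $c=o(n^{-1/2})$.*

*(c) Conditions (2.3)–(2.5) hold with $d=o(\sqrt n)$.*

*Then, uniformly in $y\in\mathbb R$,*

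$$\Delta(y):=\sum_i\big(1\{\xi_i-\delta_i\le y\}-1\{\xi_i\le y\}-f(y)\delta_i\big)=o_p(\sqrt n).\tag{5.1}$$

*With $\bar e=n^{-1}\sum_i(\xi_i-\delta_i)$, we also have, uniformly in $y$,*

$$\sum_i\big(1\{\xi_i-\delta_i-\bar e\le y\}-1\{\xi_i\le y\}-f(y)\xi_i\big)=o_p(\sqrt n).\tag{5.2}$$

**Proof.** We may assume $c\ge1/n$ and $n\ge16$, so that $F(J)/2-c\le Q(J)\le2F(J)+c$. Let $p'$ be the exponent conjugate to $p$. Then $p'<r$ and $(1-\gamma)p'<1$.

Let $N(J)$ be the number of $\xi_i$ in the interval $J$. The quantile transformation and the properties of the uniform empirical process give, for every $t_n\to0$,

$$E\sup_J|N(J)-nQ(J)|\lesssim\sqrt n,\qquad\sup_{Q(J)\le t_n}|N(J)-nQ(J)|=o_p(\sqrt n).\tag{5.3}$$

Since $|(f^2)'|\le2Lf$, we also have

$$|f(y)-f(z)|^2\le|f(y)^2-f(z)^2|\le2L|F(y)-F(z)|.\tag{5.4}$$

Steps 1 to 6 show that, for every $\eta>0$,

$$F\{y:|\Delta(y)|>\eta\sqrt n\}=o_p(n^{-1/2}).\tag{5.5}$$

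It suffices to consider $y$ with $F(y)\ge1/2$. The other half follows on passing to $-\xi$ and $x\mapsto-\delta(-x)$, since strict and weak inequalities in $\Delta$ differ at only finitely many $y$.

*Step 1: exceptional indices.* Put $\bar\delta_i=E_i\delta_i$ and $\Psi(t)=E|\Phi(t)-\Phi(\xi_1)|$. Monotonicity, (2.3) and (2.5) give

$$\sum_iE|\delta_i(\xi^{i,t})-\bar\delta_i|\le\Psi(t),\qquad\|\Psi\|_{L_p(Q)}\le d,\qquad\sum_iE\bar\delta_i^2\le d.\tag{5.6}$$

Let $\mathcal E=\{i:|\delta_i|>\pi(\xi_i)^{1-\gamma}/(16L)\}$. If $i\in\mathcal E$, then either

$$\pi(\xi_i)\le\max\{c,(32L\bar\delta_i)^2\},$$

or else $\pi(\xi_i)>c$ and $32L|\delta_i-\bar\delta_i|>\pi(\xi_i)^{1-\gamma}$. We have $Q(\pi\le t)\le4t+2c$, and $\bar\delta_i$ is independent of $\xi_i$. Hence

$$E|\mathcal E|\lesssim nc+d+\int_{\pi>c}\Psi\,\pi^{\gamma-1}\,dQ\lesssim nc+d=o(\sqrt n).\tag{5.7}$$

The second inequality is Hölder's, using $Q(c<\pi\le t)\le6t$ and $(1-\gamma)p'<1$.

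*Step 2: removing the dependence of $\delta_i$ on $\xi_i$.* Consider $q=2^{-k}$ with $k\ge1$ and $q\ge100c$. There are $O(\log n)$ such $k$. With $\bar F=1-F$, and suppressing the index $k$, put

$$\begin{aligned}B&=\{q/2<\bar F\le q\},&A&=\{q/8\le\bar F\le3q/2\},\\A^+&=\{q/16\le\bar F<q/8\},&A^-&=\{3q/2<\bar F\le7q/4\}.\end{aligned}$$

The sets $B$ cover $\{F\ge1/2\}$ up to $F$-measure $100c$. The interval $A^+$ lies to the right of $A$, and $A^-$ to its left. For either sign, the intervals $A^\pm$ belonging to different $k$ are disjoint.

Let $\ell$ be the length of $A$, and put $\lambda=4Lq^\gamma$ and $u=q^{1-\gamma}/(8L)$. Then $f\le\lambda/2$ on $A$. By (a) and (b),

$$Q(A\cap J)\le\lambda|J|+c,\quad Q(A)\lesssim q\lesssim Q(A^\pm),\quad\ell\lesssim q^{-1/r},\quad\lambda\ell\lesssim1.\tag{5.8}$$

Because $\lambda u/2=q/4$, we have $[y-u,y+u]\subset A$ for $y\in B$.

Let $[\cdot]_u$ denote truncation to $[-u,u]$, and define

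$$\tilde v_i^\pm=\frac1{Q(A^\pm)}\int_{A^\pm}\delta_i(\xi^{i,t})\,Q(dt),\qquad v_i^\pm=[\tilde v_i^\pm]_u.$$

These variables do not depend on $\xi_i$. We claim that, for $i\notin\mathcal E$ and $y\in B$,

$$1\{\xi_i\le y+v_i^-\}\le1\{\xi_i\le y+\delta_i\}\le1\{\xi_i\le y+v_i^+\}.\tag{5.9}$$

Suppose that the middle indicator differs from $1\{\xi_i\le y\}$. Then $|\xi_i-y|\le|\delta_i|$. As $\pi^{1-\gamma}$ is $L$-Lipschitz,

$$\pi(\xi_i)^{1-\gamma}\le q^{1-\gamma}+\pi(\xi_i)^{1-\gamma}/16,$$

and so $|\delta_i|\le u$. In all cases, therefore, replacing $\delta_i$ by $[\delta_i]_u$ leaves the middle indicator unchanged. If $\xi_i\in A$, monotonicity gives $v_i^-\le[\delta_i]_u\le v_i^+$. If $\xi_i\notin A$, all shifts in $[-u,u]$ give the same indicator. This proves (5.9).

Let $v$ be either $v^+$ or $v^-$. Inserting $F(y+[\bar\delta_i]_u)$ and using $\lambda/u\lesssim1$, we obtain for $y\in B$

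$$|F(y+v_i)-F(y)-f(y)\bar\delta_i|\le\lambda|\tilde v_i-\bar\delta_i|+(L+\lambda/u)\bar\delta_i^2\lesssim\lambda|\tilde v_i-\bar\delta_i|+\bar\delta_i^2.$$

By (5.6) and Hölder's inequality, $\lambda\sum_iE|\tilde v_i-\bar\delta_i|\lesssim dq^{\gamma-1/p}$. The sum of these bounds over $k$ is $O(d)$. Also $\sum_iE|\delta_i-\bar\delta_i|\le d$ and $n^{-1/4}\sum_i|\bar\delta_i|=o_p(\sqrt n)$. Together with (b), this yields

$$\max_k\sup_{y\in B}\Big|\sum_i\big(Q(y+v_i)-Q(y)-f(y)\delta_i\big)\Big|=o_p(\sqrt n).\tag{5.10}$$

*Step 3: replacing indicators by ramps.* Put $w=c/\lambda$ and

$$\psi^\pm(x,s)=1_A(x)\int_0^11\{x\le s\pm wt\}\,dt.$$

Then $\psi^-\le1_A(x)1\{x\le s\}\le\psi^+$. Equality holds unless $x\in A\cap[s-w,s+w]$, and this interval has $Q$-measure at most $3c$. Define

$$T^\pm(y)=\sum_i(\mathrm{Id}-E_i)\big[\psi^\pm(\xi_i,y+v_i^\pm)-\psi^\pm(\xi_i,y)\big].$$

By (5.3), (5.7), (5.9) and (5.10),

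$$T^-(y)-o_p(\sqrt n)\le\Delta(y)\le T^+(y)+o_p(\sqrt n),\tag{5.11}$$

uniformly in $k$ and $y\in B$. From now on we fix a sign and drop it from $\psi$, $v$ and $T$.

*Step 4: decomposition over scales.* For $l\ge0$ divide $A$ into $2^l$ cells of equal length. Let $\mathcal A_l$ be the $\sigma$-field generated by these cells and all Borel subsets of $A^c$, and let $\mathcal A_{-1}$ be trivial. Put

$$\psi_l(\cdot,s)=E_Q[\psi(\cdot,s)\mid\mathcal A_l],\qquad D_l=\psi_l-\psi_{l-1}.$$

Let $x$ lie in a cell $C$ of level $l$ with $Q(C)>0$. Then $s\mapsto\psi_l(x,s)$ is a distribution function. By (5.8) its density is at most $(\lambda w+c)/(wQ(C))=2\lambda/Q(C)$, and this number also bounds the integral of the squared density. Passing from $\psi_l$ to $D_l$ is an orthogonal projection in $L_2(Q)$. Summing over the cells, we get, for all real $a,a'$,

$$\int E\big(D_l(\xi_1,y+a)-D_l(\xi_1,y+a')\big)^2\,dy\le2^{l+1}\lambda(a-a')^2.\tag{5.12}$$

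Let $\mathcal G_l$ be generated by the events $\{\xi_j\in C\}$, with $j\le n$ and $C\in\mathcal A_{l-1}$. Given $\mathcal G_l$, the $\xi_j$ are independent. Put $v_{i,0}=0$ and $v_{i,l}=E[v_i\mid\mathcal G_l]$ for $l\ge1$. These variables do not depend on $\xi_i$. Define

$$\begin{aligned}T_l(y)&=\sum_i\big(D_l(\xi_i,y+v_i)-D_l(\xi_i,y+v_{i,l})\big),\\M_l(y)&=\sum_i\big(D_l(\xi_i,y+v_{i,l})-D_l(\xi_i,y)\big).\end{aligned}$$

Take $l_n=\lceil3\log_2n\rceil$. Then $|\psi-\psi_{l_n}|\le\ell2^{-l_n}/w\lesssim n^{-2}$, and so

$$T(y)=\sum_{l=0}^{l_n}T_l(y)+\sum_{l=1}^{l_n}M_l(y)+O(1).\tag{5.13}$$

*Step 5: the terms $T_l$.* At level $l$, let a superscript $[j]$ mean that $\xi_j$ is replaced by a conditionally independent copy given $\mathcal G_l$. For a random vector $z$ put $V_l(z)=\sum_jE\|z-z^{[j]}\|^2$.

Lemma 5.1 applies to $T_l(y)$ conditionally on $\mathcal G_l$. Take expectations and integrate over $y$. For $j\ne i$, the triple $(v_i,v_{i,l},v_i^{[j]})$ is independent of $\xi_i$, and resampling does not change $v_{i,l}$. Hence (5.12) and the bound $f\le\lambda$ on $B$ give

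$$\int_BET_l^2\,dF\le2^{l+1}\lambda^2\Big(\sum_iE(v_i-v_{i,l})^2+V_l(v)\Big).\tag{5.14}$$

By Jensen's inequality and (5.8), for $j\ne i$,

$$\begin{aligned}Ev_i^2&\lesssim q^{-1}E\big[1_{A^\pm}(\xi_i)\,\delta_i^2\big],\\E(v_i-v_i^{[j]})^2&\lesssim q^{-1}E\big[1_{A^\pm}(\xi_i)(\delta_i-\delta_i^{[j]})^2\big].\end{aligned}\tag{5.15}$$

At level $0$ the resampling does not depend on $k$. From (2.4), (2.5) and $p'<r$ we get

$$V_0(\delta)\le E\big[(\xi_1-\xi_2)(\Phi(\xi_1)-\Phi(\xi_2))\big]\lesssim d.$$

Since $\lambda^2\lesssim q$ and the intervals $A^\pm$ are disjoint over $k$, it follows that

$$\sum_k\int_BET_0^2\,dF\lesssim E\|\delta\|^2+V_0(\delta)\lesssim d.\tag{5.16}$$

Now let $l\ge1$. By the conditional Efron–Stein inequality and (5.15), the bracket in (5.14) is $\lesssim q^{-1}V_l(\delta)$. Resampling leaves a point outside $A$ fixed, and it keeps a point of $A$ in its cell $C$ of level $l-1$. So (2.4) gives

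$$V_l(\delta)\le\sum_CQ(C)\,|C|\operatorname{osc}_C\Phi\le\ell2^{1-l}\max_CQ(C)\operatorname{osc}_A\Phi,$$

where osc denotes oscillation. By (5.8), $Q(C)\lesssim\min(q,2^{-l}+c)$. The event that $\xi_1\in A^+$ and $\xi_2$ lies to the left of $A$ has probability $\gtrsim q$. On this event $\Phi(\xi_1)-\Phi(\xi_2)\ge\operatorname{osc}_A\Phi$, so (2.5) gives $\operatorname{osc}_A\Phi\lesssim dq^{-1/p}$. Altogether,

$$\int_BET_l^2\,dF\lesssim d\,q^\beta\min\Big(1,\frac{2^{-l}+c}q\Big),\qquad\beta=2\gamma-\frac1r-\frac1p>0.$$

By Minkowski's inequality,

$$\sum_k\int_BE\Big(\sum_{l=1}^{l_n}T_l\Big)^2dF\lesssim d\sum_kq^\beta\Big(k^2+\frac{l_n^2c}q\Big)\lesssim d\big(1+l_n^3c^{\beta\wedge1}\big)\lesssim d.$$

Combine this with (5.16) and Markov's inequality. The points $y$, in any of the sets $B$, at which $|\sum_lT_l(y)|>\eta\sqrt n$ have expected total $F$-measure $O(d/n)=o(n^{-1/2})$.

*Step 6: the terms $M_l$.* Given $\mathcal G_l$, the summands of $M_l(y)$ are independent, centered and bounded by $2$. The conditional variance of the $i$th summand is at most

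$$\Pr\big(\xi_i\in A,\ |\xi_i-y|\le|v_{i,l}|+w\mid\mathcal G_l\big).$$

For every $y$, the sum of these variances is therefore at most

$$\Sigma_l=E\Big[\sum_i1\{\xi_i\in A,|v_{i,l}|>n^{-1/6}\}+\sup_{|J|\le2n^{-1/6}+2w}N(A\cap J)\;\Big|\;\mathcal G_l\Big].$$

The independence of $v_{i,l}$ and $\xi_i$, together with (5.3), (5.8) and (5.15), gives

$$E\Sigma_l\lesssim n^{1/3}d+n^{5/6}+nc+\sqrt n\lesssim n^{5/6}.$$

There are $O(\log^2n)$ pairs $(k,l)$. With probability tending to one, $\Sigma_l\le n^{6/7}$ for all of them. On the event $\{\Sigma_l\le n^{6/7}\}$, Bernstein's inequality gives

$$\Pr\big(|M_l(y)|>n^{4/9}\mid\mathcal G_l\big)\le2\exp(-n^{2/63}/4).$$

By Fubini's theorem, $\sum_l|M_l(y)|\le l_nn^{4/9}=o(\sqrt n)$ outside a set of $F$-measure $o_p(n^{-1/2})$. With (5.11), (5.13) and Step 5, this proves (5.5).

*Step 7: uniformity.* Put $\Delta(\pm\infty)=f(\pm\infty)=0$. Suppose that the set in (5.5) has measure less than $\eta n^{-1/2}$. Then each $y$ lies between points $y'\le y\le y''$ of $[-\infty,\infty]$ that are outside this set and satisfy $F(y'')-F(y')\le2\eta n^{-1/2}$. Since $\sum_i1\{\xi_i-\delta_i\le y\}$ is nondecreasing in $y$, (5.4) gives

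$$|\Delta(y)|\le\eta\sqrt n+N((y',y''])+2(L\eta)^{1/2}n^{-1/4}\Big|\sum_i\delta_i\Big|.$$

By (5.3), the second term is at most $4\eta\sqrt n+o_p(\sqrt n)$, uniformly in $y$. The third is $o_p(\sqrt n)$, because $|\sum_i\delta_i|\le\sqrt n\|\delta\|=o_p(n^{3/4})$. As $\eta$ is arbitrary, (5.1) follows.

Finally, $\bar e=o_p(n^{-1/4})$. By (a), (b) and (5.3), uniformly in $y$,

$$N((-\infty,y+\bar e])-N((-\infty,y])=nf(y)\bar e+o_p(\sqrt n).$$

Also $(f(y+\bar e)-f(y))\sum_i\delta_i=o_p(\sqrt n)$. Evaluating (5.1) at $y+\bar e$ gives (5.2). □

### 5.3 Localized multiplier processes

Let $\mathcal M$ be as in A.6. For $a\in\mathbb R^n$ put $\|a\|_*=\sup_{g\in\mathcal M_n}|\sum_ia_ig(X_i)|$. Symmetrization and contraction give

$$E\sup_{g\in\mathcal M_n}\Big|\sum_ig(X_i)^2-nPg^2\Big|\lesssim\omega_n.\tag{5.17}$$

Suppose the $a_i$ are i.i.d., symmetric and independent of the design. Then the Hoffmann-Jørgensen inequality [van der Vaart and Wellner (1996), Proposition A.1.6] reads

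$$\big(E\|a\|_*^2\big)^{1/2}\lesssim E\|a\|_*+\big(E\max_ia_i^2\big)^{1/2}.\tag{5.18}$$

The next lemma combines two standard arguments: localization for star-shaped classes [Bartlett, Bousquet and Mendelson (2005)] and the multiplier inequality [van der Vaart and Wellner (1996), section 2.9].

**Lemma 5.3** *Assume (4.2), and let $s>2$.*

*(i) With probability tending to one, the design is such that*

$$|\langle a,\theta\rangle|\le\|a\|_*\big(1+\sqrt2\,n^{-1/4}\|\theta\|\big)\quad\text{for all }a\in\mathbb R^n,\ \theta\in\Theta_n-\Theta_n.$$

*(ii) There is a function $\Omega_n\ge0$ of the design, with $E\Omega_n^2=o(n)$, that has the following property. For each fixed design and all i.i.d. centered $a_i$, we have $E\|a\|_*^2\le4(E|a_1|^s)^{2/s}\,\Omega_n^2$.*

**Proof.** (i) With probability tending to one, the supremum in (5.17) is at most $\sqrt n/2$. Take $g\in\mathcal M-\mathcal M$ and put $\tau=n^{1/4}(Pg^2)^{1/2}$. If $\tau\le1$, the bound is clear. Otherwise $g/\tau\in\mathcal M_n$ by convexity. Then $\sum_ig(X_i)^2\ge\tau^2\sqrt n/2$ and $|\sum_ia_ig(X_i)|\le\tau\|a\|_*$. This gives the bound, which extends to the closure.

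(ii) Let $\zeta_i$ be i.i.d. with $\Pr(\zeta_i>t)=t^{-s}$ for $t\ge1$. Let $\Omega_n^2$ be the conditional mean of $\|(\rho_i\zeta_i)\|_*^2$ given the design. If $E|a_1|^s\le1$, we can couple the variables so that $|a_i|\le\zeta_i$. Symmetrization and contraction then give the stated bound.

Write $\zeta_i=\int_0^\infty1\{\zeta_i>t\}\,dt$, and let $n(t)$ be the number of $\zeta_i$ that exceed $t$. Since $\mathcal M_n\subset\mathcal M_k$ for $k\le n$,

$$n^{-1/2}E\|(\rho_i\zeta_i)\|_*\le\int_0^\infty n^{-1/2}E\omega_{n(t)}\,dt,$$

where $\omega_0=0$. By (4.2) the integrand tends to zero and is $\lesssim\Pr(\zeta_1>t)^{1/2}$, which is integrable. So the integral tends to zero. As $E\max_i\zeta_i^2=o(n)$, (5.18) gives $E\Omega_n^2=o(n)$. □

## 6 Proofs of the main results

We apply Proposition 5.2 conditionally, in situations where its hypotheses hold in probability. This is justified by passing, from any subsequence, to a further subsequence along which they hold almost surely.

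**Proof of Theorem 2.2.** Condition on the design and apply Proposition 5.2 with $Q=F$. Then (5.2) is (2.6). Weak convergence follows from Donsker's theorem and the central limit theorem. If $\sum_i\hat\varepsilon_i=o_p(\sqrt n)$, then $\sum_i\delta_i=\sum_i\varepsilon_i+o_p(\sqrt n)$, and (5.1) gives the last assertion. □

**Proof of Theorem 3.1.** Given $\mathcal Y_n$, we apply Proposition 5.2 with $Q=\tilde F_n$. As the smooth law we take $F_n(y)=E_ZF(y-a_nZ_1)$, where $E_Z$ integrates over $Z_1$. Its density $f_n$ has the same Lipschitz constant as $f$, and $\sup|f_n-f|\lesssim a_n$. Jensen's inequality shows that $F_n$ satisfies (2.2).

Since $r\le4$ and $\|\hat{\mathbf m}-\mathbf m\|=o_p(n^{1/4})$,

$$\Big(\frac1n\sum_i|\tilde\varepsilon_i|^r\Big)^{1/r}\le2\Big(\frac1n\sum_i|\varepsilon_i|^r\Big)^{1/r}+2n^{-1/r}\|\hat{\mathbf m}-\mathbf m\|=2(E|\varepsilon_1|^r)^{1/r}+o_p(1).\tag{6.1}$$

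By A.4, the $r$th moments of $F_n$ and $\tilde F_n$ are thus bounded by a constant with probability tending to one. This gives (a).

For (b), put

$$c_n=\sup_J\big(|\hat F_n(J)-F(J)|-n^{-1/4}F(J)\big)_+.$$

We have $\sup_J|\hat F_n(J)-F(J)|=O_p(n^{-1/2})$. So, with probability tending to one, intervals with $F(J)>n^{-1/8}$ contribute nothing to $c_n$. For the other intervals, (2.6), (5.3) and (5.4) give $|\hat F_n(J)-F(J)|=o_p(n^{-1/2})$ uniformly. Hence $c_n=o_p(n^{-1/2})$. Averaging over the shifted intervals $J-a_nZ_1$ yields

$$|\tilde F_n(J)-F_n(J)|\le n^{-1/4}F_n(J)+c_n,$$

which is (b). Condition (c) is A.5. By (5.2), uniformly in $y$,

$$R_n^*(y)=\frac1{\sqrt n}\sum_i\big(1\{\varepsilon_i^*\le y\}-\tilde F_n(y)+f_n(y)\varepsilon_i^*\big)+o_p(1).\tag{6.2}$$

If $\sum_i\hat\varepsilon_i^*=o_p(\sqrt n)$, then (5.1) gives the same expansion for the uncentered residuals.

Represent $\varepsilon_i^*=\tilde F_n^{-1}(U_i)$ with uniform variables $U_i$ independent of $\mathcal Y_n$, and put $\varepsilon_i^\circ=F^{-1}(U_i)$. We have $\sup|\tilde F_n-F|=o_p(1)$. By equicontinuity of the uniform empirical process, the empirical processes of the $\varepsilon_i^*$ and of the $\varepsilon_i^\circ$ therefore differ by $o_p(1)$ uniformly.

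The sum $n^{-1/2}\sum_i(\varepsilon_i^*-\varepsilon_i^\circ)$ is conditionally centered, with variance $\int_0^1(\tilde F_n^{-1}-F^{-1})^2$. This is $o_p(1)$, by weak convergence and the bound on the $r$th moments. So the right side of (6.2) is uniformly within $o_p(1)$ of

$$\frac1{\sqrt n}\sum_i\big(1\{\varepsilon_i^\circ\le y\}-F(y)+f(y)\varepsilon_i^\circ\big).$$

This process is independent of $\mathcal Y_n$ and converges weakly to $G$. □

**Proof of Theorem 4.1.** The minimizer in (4.1) satisfies

$$\langle z-S_n(z),\theta-S_n(z)\rangle\le\operatorname{pen}_n(\theta)-\operatorname{pen}_n(S_n(z)),\qquad\theta\in\Theta_n.\tag{6.3}$$

Adding two such inequalities gives the familiar bound

$$\|S_n(z)-S_n(z')\|^2\le\langle S_n(z)-S_n(z'),z-z'\rangle.$$

Take $z$ and $z'$ that differ in one coordinate. It follows that $S_n$ is monotone, and that (2.3) and (2.4) hold with the bounded function $\Phi(t)=\sum_jE\delta_j(\xi^{j,t})$.

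It remains to verify (2.5). Use Lemma 5.3 with $s=p'\in(2,r)$, and fix a design for which part (i) holds. Let $\mu\in\Theta_n$, and let $Q$ be centered with $r$th absolute moment at most a given constant. Taking $\theta=\mu$ in (6.3) gives

$$\|\delta\|^2\le\langle\xi,\delta\rangle+\kappa_n\le\|\xi\|_*+n^{-1/2}\|\xi\|_*^2+\tfrac12\|\delta\|^2+\kappa_n.$$

Therefore

$$E\|\delta\|^2\lesssim\Omega_n+n^{-1/2}\Omega_n^2+\kappa_n.$$

Let $h$ satisfy $\int h\,dQ=0$ and $\|h\|_{L_s(Q)}\le2$. By Lemma 5.3 and the Cauchy–Schwarz inequality,

$$\int h\,\Phi\,dQ=E\sum_jh(\xi_j)\delta_j\lesssim\Omega_n\big(1+n^{-1/4}(E\|\delta\|^2)^{1/2}\big).$$

By duality, the same bound holds for $\|\Phi-\int\Phi\,dQ\|_{L_p(Q)}$.

Since $\Omega_n=o_p(\sqrt n)$, the complexity is $o_p(\sqrt n)$ uniformly over all such pairs $(\mu,Q)$. This gives A.3, and hence (6.1). As $\hat{\mathbf m}\in\Theta_n$, the pair $(\hat{\mathbf m},\tilde F_n)$ is of the required kind with probability tending to one. So A.5 holds as well. □

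**Proof of Corollary 4.2.** Take $\Omega_n$ as in the preceding proof, and put $\kappa_n^0=1+(nE\Omega_n^2)^{1/4}$. Then $\Omega_n/\kappa_n=o_p(1)$. Fix a design as in Lemma 5.3 (i). Suppose that $J_n(\mu)<\infty$ and $\|\xi\|_*\le\kappa_n/2\le\sqrt n/2$.

Write $\hat\theta=S_n(\mu+\xi)$ and $\tau=1+J_n(\hat\theta)+J_n(\mu)$. Then $\delta/\tau\in\Theta_n$. The analogue of (6.3) and Lemma 5.3 (i) give

$$\|\delta\|^2+\kappa_nJ_n(\hat\theta)-\kappa_nJ_n(\mu)\le\langle\xi,\delta\rangle\le\frac{\kappa_n\tau}2+\|\delta\|^2+\frac{\kappa_n}8.$$

Hence $J_n(\hat\theta)\le3J_n(\mu)+2$.

Apply this first to the original sample and then, using (6.1), to the bootstrap sample. In both cases Lemma 5.3 (ii) shows that $\|\xi\|_*\le\kappa_n/2$ with probability tending to one. So, with probability tending to one, both fits agree with (4.1) for the class $(9t_0+8)\mathcal M$ and the penalty $\kappa_nJ_n$. Theorem 4.1 applies to that estimator. □

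**Proof of Theorem 4.3.** We may assume $a_n\le1$. Then all errors and centered residuals, in both samples, lie in $(-b,b)$ for a constant $b\ge1$. For $\mu\in\Theta_n$ consider the reduction in the sum of squares,

$$V(\mu,x)=\|x\|^2-\|x-\delta(x)\|^2=\max_{\theta\in\Theta_n}\big\{2\langle x,\theta-\mu\rangle-\|\theta-\mu\|^2\big\}.$$

By (6.3), $V\ge\|\delta\|^2$. For fixed design put

$$\bar V(\mu,Q)=EV(\mu,\xi),\qquad H_n=E_\rho\max_{\theta\in\Theta_n}\{\langle\rho,\theta\rangle-\|\theta\|^2\}.$$

The quantity $H_n$ is an offset Rademacher complexity in the sense of Liang, Rakhlin and Sridharan (2015); see also Chatterjee (2014).

*Convergence forces $\bar V$ to be small.* Let $\Lambda(z)=-2\int_{-b}^byz(y)\,dy$. Integration by parts gives $\Lambda(R_n)=A_n-B_n$, where

$$A_n=n^{-1/2}\sum_i(\varepsilon_i^2-\sigma^2),\qquad B_n=n^{-1/2}\sum_i(\varepsilon_i^2-\tilde\varepsilon_i^2)\ge n^{-1/2}V(0,\varepsilon)\ge0.$$

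Suppose that $R_n$ converges to $G$. Then $(A_n,B_n)$ is tight. The $A_n$ are centered with bounded variance, so every subsequential limit $(A,B)$ has $EA=0$. Also $E(A-B)=E\Lambda(G)=0$. Thus $B=0$, and $V(0,\varepsilon)=o_p(\sqrt n)$.

If instead $R_n^*$ converges conditionally to $G$, it also converges unconditionally. The same argument then gives $V(\hat{\mathbf m},\varepsilon^*)=o_p(\sqrt n)$.

The function $V(\mu,\cdot)$ is convex with subgradient $2\delta$. By the Efron–Stein inequality, $\operatorname{Var}V\le16b^2E\|\delta\|^2\le16b^2\bar V$. Chebyshev's inequality now shows that, in the two cases respectively,

$$\bar V(0,F)=o_p(\sqrt n)\qquad\text{or}\qquad\bar V(\hat{\mathbf m},\tilde F_n)=o_p(\sqrt n).\tag{6.4}$$

*Comparison with $H_n$.* Let $Q$ be centered with $\int|x|\,dQ\ge1$, and let $0<t\le1/2$. Restricting the maximum in $V$ to the points $(1-t)\mu+t\theta$ gives

$$\bar V(\mu,Q)\ge E\chi(2t\xi)-2t^2\|\mu\|^2,\qquad\chi(x)=\max_{\theta\in\Theta_n}\{\langle x,\theta\rangle-2t^2\|\theta\|^2\}.$$

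The function $\chi$ is convex and even. With an independent copy $\xi'$ of $\xi$, Jensen's inequality gives

$$E\chi(2t\xi)\ge E\chi(t(\xi-\xi'))\ge E\chi(t\rho)\ge tH_n.$$

So

$$\bar V(\mu,Q)\ge tH_n-2t^2\|\mu\|^2.\tag{6.5}$$

In the first case of (6.4), this shows $H_n=o_p(\sqrt n)$.

In the second case, $\int|x|\,d\tilde F_n\ge E|\varepsilon_1|-2C_0-o_p(1)$, so (6.5) applies with probability tending to one. The law $F$ is dominated by that of $b\rho_1$ in the convex order, and $\Theta_n/(2b)\subset\Theta_n$. Hence, given the design,

$$E\|\hat{\mathbf m}\|^2\le\bar V(0,F)\le4b^2H_n.$$

So $\|\hat{\mathbf m}\|^2\le H_n/(4t)$ with probability at least $1-16b^2t$. In that event (6.5) gives $tH_n/2\le\bar V(\hat{\mathbf m},\tilde F_n)$. As $t$ is arbitrary, again $H_n=o_p(\sqrt n)$.

*Conclusion.* For $g\in\mathcal M_n$ and $0<t\le1/2$ we have $\pm tg\in\mathcal M$. Therefore

$$E_\rho\|\rho\|_*\le\frac{H_n}t+t\sup_{g\in\mathcal M_n}\sum_ig(X_i)^2.$$

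By (5.17), the supremum has mean $\lesssim\sqrt n+\omega_n$. Since $t$ is arbitrary, $E_\rho\|\rho\|_*/(\sqrt n+\omega_n)$ tends to zero in probability. By (5.18) this ratio is bounded in $L_2$. Its mean $\omega_n/(\sqrt n+\omega_n)$ therefore tends to zero, which is (4.2). □

**Proof of Corollary 4.5.** Write $h=h_n$, $K_{ij}=h^{-1}K((X_i-X_j)/h)$ and $\hat f_i=n^{-1}\sum_jK_{ij}$. The estimator has matrix $W_{ij}=K_{ij}/(n\hat f_i)$.

The kernel estimator of the design density differs from its mean by $O_p(\beta_n)$ uniformly, where $\beta_n=(\log n/(nh))^{1/2}$. So, with probability tending to one, the $\hat f_i$ are bounded above and away from zero. On this event $0\le W_{ij}\lesssim1/(nh)$, the row sums equal one, and the column sums are bounded. Hence $W$ has bounded operator norm, and

$$\operatorname{tr}W+\operatorname{tr}W^TW\lesssim1/h,\qquad\|(W-\mathrm{Id})\mathbf m\|^2\lesssim nh^2.$$

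As $W$ commutes with $W-\mathrm{Id}$, also $\|(W-\mathrm{Id})\hat{\mathbf m}\|^2=O_p(nh^2+1/h)$. These bounds are $o_p(\sqrt n)$. With $p=r$ and linear $\Phi$, assumption A.3 follows, and then A.5 follows by (6.1).

For the uncentered residuals, put $b=(\mathrm{Id}-W)^T\mathbf 1$ and

$$\Gamma=\frac1n\sum_{i,j}K_{ij}\big|\hat f_i^{-1}-\hat f_j^{-1}\big|.$$

The indices $j$ with $X_j\in[2h,1-2h]$ contribute $O_p(h+\beta_n)$ each, uniformly. The remaining $O_p(nh)$ indices contribute a bounded amount each. So $\Gamma=O_p(n(h+\beta_n))$.

We have $b_j=n^{-1}\sum_iK_{ij}(\hat f_j^{-1}-\hat f_i^{-1})$, which gives $\|b\|^2\lesssim\Gamma=o_p(n)$. By the symmetry of $K$, for every vector $g$,

$$\langle b,g\rangle=\frac1{2n}\sum_{i,j}K_{ij}(g_i-g_j)\big(\hat f_i^{-1}-\hat f_j^{-1}\big).$$

For $g=\mathbf m$ and $g=W\mathbf m$ we have $|g_i-g_j|\lesssim h$ whenever $K_{ij}\ne0$. For these two vectors, $|\langle b,g\rangle|\lesssim h\Gamma=o_p(\sqrt n)$. Finally,

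$$\sum_i\hat\varepsilon_i=\langle b,\mathbf m+\varepsilon\rangle,\qquad\sum_i\hat\varepsilon_i^*=\langle b,W\mathbf m+W\varepsilon+\varepsilon^*\rangle.$$

Each term involving errors is conditionally centered with variance $O_p(\|b\|^2)=o_p(n)$. Both sums are therefore $o_p(\sqrt n)$. □
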